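\documentclass[11pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,graphicx,tcolorbox,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{Tight Bounds on Approximate Convex Reductions and Unrolled Solvers for Bilevel Optimization with a Nonconvex PL Lower Level}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A standard way to admit a nonconvex lower level in bilevel optimization is to assume that it is $L$-smooth, satisfies the Polyak-{\L}ojasiewicz (PL) condition with constant $\mu$, and has a unique minimizer. Infinitely differentiable functions of this kind are quadratic in suitable coordinates, so one may suspect that the resulting theory is the strongly convex theory in disguise. We determine the worst-case cost of the disguise, up to a constant in the exponent. Let $\kappa=L/\mu$ and $1\le B\le c_0\kappa$, where $c_0>0$ is an absolute constant. Suppose that the lower level is encoded as a convex problem of any dimension and decoded again, losing a factor of at most $B$ in the optimality gap. We prove that the least possible product of the Lipschitz constants of the encoder and the decoder is $(\kappa/B)^{\Theta(\kappa)}$ in the worst case. Thus an exact reduction costs $\kappa^{\Theta(\kappa)}$, and losing a factor $c_0\kappa$ still costs $2^{\Omega(\kappa)}$, although losing a factor $\kappa$ costs nothing. The same law governs unrolled differentiation. Consider all solvers that reduce the gap by a factor $\kappa$ and never raise it by more than a factor $B$ on the segments between their iterates. The least possible number of steps plus the sum of the mean Jacobian norms of the iterates is again $(\kappa/B)^{\Theta(\kappa)}$ in the worst case. The lower bounds use an infinitely differentiable function in dimension $O(\kappa^2\log^2\kappa)$. They hold for a bilevel problem that satisfies the assumptions of Huang's deterministic MGBiO method with constants polynomial in $\kappa$.
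\end{abstract}

\section{Introduction}
Bilevel optimization models learning tasks in which one problem is solved inside another, such as hyperparameter selection and meta learning \cite{franceschi}. We study the problem
\begin{align}\label{eq:bo}
\min_{x\in\mathcal X}\ & F(x)=f(x,y^*(x)) && \mbox{(Upper-Level)}\\
\mbox{s.t.}\ & y^*(x)=\arg\min_{y\in\R^p} g(x,y), && \mbox{(Lower-Level)}\nonumber
\end{align}
where $g(x,\cdot)$ is $L$-smooth, is $\mu$-PL and has a unique minimizer, but need not be convex. We write $\kappa=L/\mu$.

Huang \cite{huang} studied this class under the assumption that the Hessian is nonsingular at the minimizer. His MGBiO method uses implicit differentiation with a clipped Hessian, and his bound for it is $O(\epsilon^{-2})$ iterations, as in the strongly convex case \cite{ghadimi}. How much this adds to the strongly convex theory has been disputed. Xiao, Lu and Chen \cite{xiao} list MGBiO as a method for strongly convex lower levels. Huang gives a scalar example that meets his assumptions and is not strongly convex. Scalar examples do not end the matter, because the coordinate $\pm\sqrt{2(g-\min g)}$ turns each of them into a quadratic with distortion at most $\sqrt\kappa$. Two uses of convexity are at stake.

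\textbf{1). Convex Reformulation.} If a well-conditioned change of variables or lift makes $g(x,\cdot)$ convex, then the tools of hidden convexity \cite{fatkhullin,levin} apply. If a well-conditioned metric does so, then those of Riemannian bilevel optimization \cite{lima,han} apply.

\textbf{2). Unrolled Differentiation.} One can estimate $\nabla F$ by differentiating the iterates $y_k(x)$ of a lower-level solver. The usual analysis assumes that the solver is a contraction \cite{grazzi}. If gradient descent is not one, a better designed solver might still keep all Jacobians $\nabla y_k(x)$ small.

\begin{table}[t]
\centering
\caption{Cost of recovering convex behavior for $L$-smooth, $\mu$-PL functions with a unique minimizer. The results of \cite{bcr} are for $C^\infty$ functions. In our rows $1\le B\le c_0\kappa$, and the worst case is taken over all dimensions.}
\label{tab:1}
\resizebox{\textwidth}{!}{
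\begin{tabular}{c|c|c|c|c}
\hline
\textbf{Object} & \textbf{Reference} & \textbf{Factor in the gap} & \textbf{Lower bound} & \textbf{Upper bound}\\ \hline
Diffeomorphism to a quadratic & \cite{bcr} & $1$ & -- & existence\\
Convexifying metric & \cite{bcr} & $1$ & -- & existence\\ \hline
Convex reduction, any dimension & Theorem \ref{th:red} & $B$ & $(\kappa/B)^{\Omega(\kappa)}$ & $(\kappa/B)^{O(\kappa)}$\\
Convexifying metric & Theorem \ref{th:metric} & $B$ & $(\kappa/B)^{\Omega(\kappa)}$ & --\\
Unrolled solver & Theorem \ref{th:solver} & $B$ & $(\kappa/B)^{\Omega(\kappa)}$ & $(\kappa/B)^{O(\kappa)}$\\ \hline
\end{tabular}}
\end{table}

Earlier work on these questions falls into two groups. The first concerns the structure of PL functions, and contains the closest result. Boumal, Criscitiello and Rebjock \cite{bcr} proved that a $C^\infty$ PL function with a unique minimizer equals $\min g+\|\varphi\|^2$ for a diffeomorphism $\varphi$, and is geodesically convex in some complete metric. Sontag \cite{sontag} extended this to weaker gradient inequalities. These theorems do not bound the distortion. Yue, Fang and Lin \cite{yue} separated PL functions from strongly convex ones by a polynomial factor in gradient complexity, which leaves room for a reformulation of polynomial distortion.

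The second group concerns the sensitivity of particular solvers. Unrolled Jacobians can grow before they converge, even for strongly convex problems \cite{scieur,mehmood}, and they explode for chaotic dynamics \cite{metz}. For nonconvex lower levels, \cite{finite} gives upper bounds that grow exponentially with the horizon. These results leave open whether another solver avoids the growth.

Neither use requires exact convexity. A convex surrogate that matches the optimality gap within a factor $B$ would serve for many purposes, and so would a solver that raises the gap by a factor $B$ on its way. The factor $B=\kappa$ is trivial, since the gap lies between $\frac\mu2\|y-y^*\|^2$ and $\frac L2\|y-y^*\|^2$. This leads to the following question.
\begin{center}
\begin{tcolorbox}
\textbf{Can any well-conditioned convex reformulation, or any stable solver, improve substantially on the trivial factor $\kappa$ for a PL lower level?}
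\end{tcolorbox}
\end{center}
In the worst case the answer is no, and we find the whole trade-off for $B\le c_0\kappa$ (Table \ref{tab:1}). The contributions are as follows.
\begin{itemize}
\item[(1)] We construct a PL function with a unique minimizer and a short loop in one of its sublevel sets. Every contraction of the loop sweeps out a surface of size $(\kappa/B)^{\Omega(\kappa)}$, even if it may climb to $B$ times that level.
\item[(2)] We prove that the optimal distortion of a $B$-approximate convex reduction with Lipschitz encoder and decoder is $(\kappa/B)^{\Theta(\kappa)}$. The lower bound also holds for Riemannian metrics.
\item[(3)] We prove the same tight bound for unrolling any solver with overshoot at most $B$. The lower bound holds on average over a three-dimensional upper variable, on an instance whose true hyper-gradient is constant.
\end{itemize}

Several ingredients are borrowed. Large fillings of short loops are a classical obstruction in geometry \cite{gromov}. Our chain uses the product terms of Carmon et al.\ \cite{carmon} and geometric weights as in \cite{yue}. Long valleys obtained by frequency doubling appear in Nesterov's Chebyshev-Rosenbrock function \cite{jarre} and in Assouad's embedding \cite{assouad}. The smoothing step is the sup-convolution of Lasry and Lions \cite{lasry}. The main new step is Lemma \ref{lem:U}, which attaches one frequency doubling to each link of a PL chain while changing its condition number by only a constant factor.

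\subsection*{Notations}
We use $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and $t_+=\max\{t,0\}$. A function is $L$-smooth if its gradient is $L$-Lipschitz. Logarithms are natural. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences, while numbered constants are fixed. The lower-level gap is $\Delta(x,y)=g(x,y)-\min_{y'}g(x,y')$. When $x$ is fixed we omit it.

\section{Preliminaries}
This section states the problem class and the standard inequalities that we use.

\subsection{Assumptions}
\begin{assumption}\label{as:1}
For each $x\in\mathcal X$, the function $g(x,\cdot)$ has a unique minimizer $y^*(x)$, and $\|\nabla_yg(x,y)\|^2\ge2\mu\Delta(x,y)$ for all $y\in\R^p$.
\end{assumption}
\begin{assumption}\label{as:2}
The set $\mathcal X$ is compact and convex with nonempty interior. The gradient $\nabla_yg$ is $L$-Lipschitz in $x$ and $L$-Lipschitz in $y$.
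\end{assumption}
The solution set of a smooth PL function is connected, being the image of $\R^p$ under the continuous end-point map of gradient flow \cite{bcr}. Hence the nonsingularity assumption of \cite{huang} implies the uniqueness in Assumption \ref{as:1}. Our upper bounds use only Assumptions \ref{as:1} and \ref{as:2}. Our hard instances also have Lipschitz second derivatives and a nonsingular Hessian at the minimizer.

\subsection{Useful Lemmas}
\begin{lemma}[see \cite{karimi,bcr}]\label{lem:std}
If $g$ is $L$-smooth and $\mu$-PL with unique minimizer $y^*$, then
\[
\tfrac\mu2\|y-y^*\|^2\le\Delta(y)\le\tfrac L2\|y-y^*\|^2,\qquad 2\mu\Delta(y)\le\|\nabla g(y)\|^2\le2L\Delta(y).
\]
\end{lemma}
We also use the fact that every nonnegative $L$-smooth function satisfies $\|\nabla g\|^2\le2Lg$.

The next lemma provides a curve that never returns close to itself. Its last assertion says that one point of the curve is near the mean of a given distribution at all scales simultaneously.
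\begin{lemma}\label{lem:curve}
For every $n\ge1$ there are $N\le Cn$ and a smooth curve $\gamma:\R\to\R^{2N}$ with $\|\gamma\|=1$, $\|\gamma''\|\le4$ and
\begin{equation}\label{eq:curve}
\tfrac15\min\{1,|t-t'|\}\le\|\gamma(t)-\gamma(t')\|\le2\min\{1,|t-t'|\}\qquad\mbox{if }|t-t'|\le2^n.
\end{equation}
Put $\gamma_j(\theta)=\gamma(2^j\theta)$ for $1\le j\le n$. For a probability measure $\nu$ on $[0,\theta_*]\subseteq[0,1]$, put $\bar\gamma_j=\E_\nu\gamma_j$ and $\delta_j=\E_\nu\|\gamma_j-\bar\gamma_j\|^2=1-\|\bar\gamma_j\|^2$. Then
\begin{itemize}
\item[(i)] $\delta_1\le8\theta_*^2$, and $\delta_j\le400\,\delta_{j-1}$ for $j\ge2$;
\item[(ii)] there is $\theta_0\in[0,\theta_*]$ with $\|\gamma_j(\theta_0)-\bar\gamma_j\|\le\frac23\sqrt{\delta_j}+3200\,\delta_j$ for all $j$.
\end{itemize}
\end{lemma}

\section{A Hard Lower-Level Function}
All our lower bounds come from the function built in this section. Proofs are in the appendix.

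\subsection{Construction}
Fix $\alpha\in(0,\frac12]$ and $n\ge1$. Put $q=\sqrt{1-\alpha}$ and $\omega=q^n$, and assume that $\omega\ge\sqrt\alpha$. The condition number will be of order $1/\alpha$. The variable is
\[
y=(s,\rho,v),\qquad s\in\R,\quad \rho\in\R^n,\quad v=(v_1,\dots,v_n)\in(\R^{2N})^n.
\]
A penalty keeps $v_j$ near $\rho_j\gamma_j(\theta)$ for one hidden phase $\theta$. A chain switches on the amplitudes $\rho_j$ in order, and each new amplitude doubles the number of phases that can be told apart. The coordinate $s$ controls the size of the whole configuration.

\textbf{The chain.} Define the following functions, each with a Lipschitz derivative:
\[
\psi(z)=\begin{cases}0,&z\le0,\\2z^2,&0\le z\le\frac12,\\1-2(1-z)^2,&\frac12\le z\le1,\\1,&z\ge1,\end{cases}
\qquad
\Omega(z)=\begin{cases}z^2/2,&z\le0,\\0,&0\le z\le1,\\(z-1)^2,&1\le z\le2,\\z^2/2-1,&z\ge2,\end{cases}
\]
and $\phi(z)=\psi(\frac{1+z}2)$, so that $\phi'(z)=(1-|z|)_+$. Let $\bar a_j=\sqrt\alpha\,q^j$, and note that $\|\bar a\|\le1$. For $\sigma>0$ put $a=\sigma\bar a$, $z_j=\rho_j/a_j$, $z_0=1$ and
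\[
P(\sigma,\rho)=\sum_{j=1}^na_j^2\big[\Omega(z_j)+1-\psi(z_{j-1})\phi(z_j)\big].
\]
For $\sigma\le0$ put $P(\sigma,\rho)=\frac12\|\rho\|^2$.

\textbf{The scale.} Let $b=\sqrt\alpha/\omega\le1$ and $\zeta(s)=2\psi(s-1)-(2-b)\psi(s-2)$. Put $\sigma(s)=\zeta(s)/s$ for $s>1$ and $\sigma(s)=0$ for $s\le1$. Then $\sigma(2)=1$, and $\sigma(s)=b/s$ for $s\ge3$. Define
\[
E(s,\rho)=\tfrac\alpha2s^2+P(\sigma(s),\rho).
\]

\textbf{The hidden phase.} Fix the absolute constants $\delta_*=38400^{-2}$, $\theta_*=\sqrt{\delta_*/8}$ and $\eta=\delta_*/105$. Define
\[
D_\theta(\rho,v)=\tfrac12\sum_{j=1}^n\|v_j-\rho_j\gamma_j(\theta)\|^2,\qquad U_\theta=D_\theta+\eta E,\qquad U=\min_{\theta\in[0,\theta_*]}U_\theta.
\]
Let $\partial U(y)$ be the convex hull of the gradients $\nabla U_\theta(y)$ over the minimizing $\theta$.

\subsection{Properties}
\begin{lemma}\label{lem:E}
The function $E$ is nonnegative and $C$-smooth, and $E\le C\|\nabla E\|^2/\alpha$. Moreover,
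\begin{equation}\label{eq:local}
|\partial_{\rho_j}E|\le5(|\rho_j|+|\rho_{j-1}|)\qquad\mbox{for }j\ge2.
\end{equation}
For $\sigma\ge0$ we have $P(\sigma,\sigma\bar a)=0$ and $P(\sigma,\rho)\ge\frac14\|\rho-\sigma\bar a\|^2$.
\end{lemma}

\begin{lemma}\label{lem:U}
For every $y$ and every $\xi\in\partial U(y)$, we have $U(y)\le C\|\xi\|^2/\alpha$.
\end{lemma}

\begin{lemma}\label{lem:smooth}
There are absolute constants $C_1,C_2\ge1$ and a $C^\infty$ function $\tilde g$ on $\R^p$, $p=1+n+2Nn$, with these properties. It is $C_1$-smooth and $(\alpha/C_2)$-PL, and its Hessian is $(Cp/\alpha)$-Lipschitz. Its unique minimizer is $0$, and $\tilde g(0)=0$. Finally, $\tilde g\le3U$ everywhere, and $\tilde g\ge U/2$ where $s\ge1$.
\end{lemma}

For a suitable $n$, these lemmas give the central result.

\begin{theorem}\label{th:loop}
There are absolute constants $c_0\in(0,\frac12]$ and $c_1>0$ such that the following holds whenever $1\le B\le c_0\kappa$. There are a dimension $p\le C\kappa^2\log^2(\kappa/B)$, a $C^\infty$ function $g_0:\R^p\to\R$, a level $A\in(0,1]$ and a closed curve $\mathcal C\subset\R^p$ such that:
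\begin{itemize}
\item[(i)] $g_0$ is $1$-smooth and $(1/\kappa)$-PL, its Hessian is $\kappa^4$-Lipschitz, its unique minimizer is $0$, and $g_0(0)=0$.
\item[(ii)] $\mathcal C$ has length at most $\kappa$. It lies in a three-dimensional linear subspace and in the ball of radius $\kappa-1$ about $0$. We have $g_0\le A$ within distance $\kappa^{-2}$ of $\mathcal C$.
\item[(iii)] Let $h:\mathcal C\times[0,1]\to\{g_0\le BA\}$ be continuous, with $h(y,0)=y$ and $g_0(h(y,1))\le A/\kappa$ for all $y\in\mathcal C$. Then at least $(\kappa/B)^{c_1\kappa}$ balls of radius $1/\kappa$ are needed to cover the image of $h$.
\end{itemize}
\end{theorem}

\begin{remark}
The loop consists of two descent paths, with phases $0$ and $\theta_*$. They are close to each other at the top and meet at the bottom. Every contraction of the loop must join them inside the slice $s=2$. There, the set $\{g_0\le BA\}$ is confined to a thin tube around a curve of exponential length.
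\end{remark}

\section{Convex Reductions of the Lower Level}
In this section $x$ is fixed. We use a broad notion of reformulation, so that the lower bound covers many others.

\subsection{Model}
\begin{definition}\label{def:red}
A $B$-approximate convex reduction of $g$ consists of a convex subset $\mathcal Z$ of a normed space, a quasiconvex function $H:\mathcal Z\to\R$, and Lipschitz maps $\mathcal E:\R^p\to\mathcal Z$ and $\mathcal D:\mathcal Z\to\R^p$ such that, for all $y$ and $z$,
\[
\mathcal D(\mathcal E(y))=y,\qquad \Delta(\mathcal D(z))\le H(z),\qquad H(\mathcal E(y))\le B\,\Delta(y).
\]
Its distortion is $\mathrm{Lip}(\mathcal E)\,\mathrm{Lip}(\mathcal D)$.
\end{definition}
Every bi-Lipschitz change of variables that makes $g$ convex is a reduction with $B=1$. The definition also allows extra variables, convex constraints, non-invertible decoders and inexact surrogates. The maps may depend on $g$ in any way, and need not be computable.

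\subsection{Results}
\begin{theorem}\label{th:red}
There is an absolute constant $c_2>0$ such that, after decreasing $c_0$ if necessary:
\begin{itemize}
\item[(i)] For $1\le B\le c_0\kappa$, every $B$-approximate convex reduction of $g_0$ has distortion at least $(\kappa/B)^{c_2\kappa}$.
\item[(ii)] For $1\le B\le\kappa$, every $L$-smooth, $\mu$-PL function on $\R^p$ with a unique minimizer has a $B$-approximate reduction to $H(z)=\frac\mu2\|z\|^2$ on $\R^{p+1}$, with distortion at most $12\kappa(4\kappa/B)^{\kappa/2+1}$.
\end{itemize}
\end{theorem}

\begin{theorem}\label{th:metric}
Let $1\le B\le c_0\kappa$. Suppose that a smooth Riemannian metric on $\R^p$ satisfies $\|w\|\le\|w\|_y\le\Lambda\|w\|$ for all $y$ and $w$. Suppose that a smooth function $H$ is geodesically convex in this metric and $g_0\le H\le Bg_0$. Then $\Lambda\ge(\kappa/B)^{c_2\kappa}$.
\end{theorem}

\begin{remark}
For $B=\kappa$, the identity maps and $H=\frac L2\|y-y^*\|^2$ give distortion $1$. The worst-case distortion therefore jumps from $1$ to $2^{\Omega(\kappa)}$ when the allowed factor improves from $\kappa$ to $c_0\kappa$. For each fixed $\varepsilon>0$, an allowed factor $\kappa^{1-\varepsilon}$ costs $\kappa^{\Theta(\kappa)}$, as an exact reduction does.
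\end{remark}

\begin{remark}
The PL condition is often derived from a least-squares form with a well-conditioned Jacobian. Suppose that $g_0\le\frac12\|\varphi\|^2\le Bg_0$, where $\varphi:\R^p\to\R^k$ is a $C^1$ submersion whose $k$ singular values always lie in $[\sigma_-,\sigma_+]\subset(0,\infty)$. Since $\varphi$ has exactly one zero, $k=p$. By Hadamard's theorem, $\varphi$ is a diffeomorphism with a $(1/\sigma_-)$-Lipschitz inverse. Hence $\sigma_+/\sigma_-\ge(\kappa/B)^{c_2\kappa}$. In particular, the diffeomorphism of \cite{bcr} cannot in general be chosen well-conditioned. Our bounds use both Lipschitz constants, so they do not by themselves bound the one-sided modulus of hidden convexity in \cite{fatkhullin}.
\end{remark}

\section{Unrolled Lower-Level Solvers}
We now let $x$ vary, and ask how stable the iterates of a lower-level solver can be.

\subsection{Model}
\begin{definition}\label{def:solver}
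Given an initial point $y_0$ independent of $x$, a solver is a finite sequence of Lipschitz maps $y_1,\dots,y_K:\mathcal X\to\R^p$ with $\Delta(x,y_K(x))\le\Delta(x,y_0)/\kappa$ for all $x$. It has overshoot at most $B$ if $\Delta(x,y)\le B\Delta(x,y_0)$ for all $x$ and all $y$ on the segments $[y_{k-1}(x),y_k(x)]$. Its unrolling cost is
\[
\sum_{k=1}^K\big(1+\E\|\nabla y_k(x)\|\big),\qquad x\mbox{ uniform on }\mathcal X.
\]
\end{definition}
We do not restrict how the iterates are computed. They may use momentum, higher derivatives or full knowledge of $g$. Some condition on the segments is necessary, since otherwise $y_1=y^*$ would be admissible.

The condition is mild. On a segment of length $\ell$, an $L$-smooth function exceeds its larger endpoint value by at most $L\ell^2/8$. Suppose that no iterate has a larger gap than $y_0$, and that $\|y_{k+1}-y_k\|\le\frac\tau L\|\nabla_yg(x,y_k)\|$. By Lemma \ref{lem:std}, the overshoot is at most $1+\tau^2/4$. The range $B\le c_0\kappa$ thus includes such methods with arbitrary directions and step sizes up to $c/\sqrt{\mu L}$.

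\subsection{Results}
Let $W:\R^3\to\R^p$ be a linear isometry whose range contains $\mathcal C$. Consider the lower level
\begin{equation}\label{eq:inst}
g(x,y)=g_0(y+Wx),\qquad \mathcal X=\{x\in\R^3:\|x\|\le\kappa\},\qquad y_0=0.
\end{equation}
It satisfies Assumptions \ref{as:1} and \ref{as:2} with $L=1$ and $\mu=1/\kappa$, and $y^*(x)=-Wx$.

\begin{theorem}\label{th:solver}
\begin{itemize}
\item[(i)] For $1\le B\le c_0\kappa$, every solver for \eqref{eq:inst} with overshoot at most $B$ has unrolling cost at least $(\kappa/B)^{c_2\kappa}$. Moreover, there is a coordinate $i$ such that, for $f(x,y)=\langle e_i,y\rangle$ and $F_k(x)=f(x,y_k(x))$,
\[
\sum_{k=1}^K\big(1+\E\|\nabla F_k(x)\|\big)\ge(\kappa/B)^{c_2\kappa}.
\]
\item[(ii)] Under Assumptions \ref{as:1} and \ref{as:2}, for $1\le B\le\kappa$ and every $y_0$, there is a solver with overshoot at most $B$ and unrolling cost at most $8(\kappa/B)^\kappa+2\kappa$. For $B=1$, gradient descent with step size $1/L$ achieves this bound.
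\end{itemize}
\end{theorem}

\begin{remark}
In part (i), the true hyper-gradient is constant and has norm at most $1$. The instance satisfies Assumptions 1--5 of \cite{huang} with constants polynomial in $\kappa$, and the clipped implicit estimator of that paper has norm at most $\kappa$ everywhere. In contrast, every solver with overshoot at most $B$ takes exponentially many steps or has an iterate with an exponentially large mean unrolled hyper-gradient. That iterate need not be the last one.
\end{remark}

\begin{remark}
Part (i) also limits analyses based on contraction. Suppose that each step of the solver is $\beta$-Lipschitz in $x$, and nonexpansive in $y$ for a metric $d$ with $\|y-y'\|\le d(y,y')\le\Lambda\|y-y'\|$. Then $\|\nabla y_k\|\le k\Lambda\beta$, so $K(1+K\Lambda\beta)\ge(\kappa/B)^{c_2\kappa}$. Arguments that track the function gap, such as the Lyapunov analysis in \cite{huang}, do not face this obstruction.
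\end{remark}

\section{Conclusions}
For smooth PL lower levels with a unique minimizer and $1\le B\le c_0\kappa$, we showed that $B$-approximate convex reductions and unrolled solvers with overshoot $B$ both have worst-case cost $(\kappa/B)^{\Theta(\kappa)}$. Guarantees for this class that are polynomial in $\kappa$ therefore cannot be obtained from such a reduction with polynomial distortion, or from a well-conditioned contraction with such an overshoot. These are bounds on distortion and sensitivity, not on oracle complexity. Our absolute constants are very small and have not been optimized. We do not determine the constant in the exponent, the behavior for $c_0\kappa<B<\kappa$, or the trade-off in a fixed dimension.

{\small
\begin{thebibliography}{99}
\bibitem{assouad} P. Assouad. Plongements lipschitziens dans $\R^n$. \emph{Bull. Soc. Math. France}, 111, 1983.
\bibitem{bcr} N. Boumal, C. Criscitiello and Q. Rebjock. Smooth, globally Polyak-{\L}ojasiewicz functions are nonlinear least-squares. arXiv:2604.07972, 2026.
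\bibitem{carmon} Y. Carmon, J. Duchi, O. Hinder and A. Sidford. Lower bounds for finding stationary points I. \emph{Math. Program.}, 184, 2020.
\bibitem{fatkhullin} I. Fatkhullin, N. He and Y. Hu. Stochastic optimization under hidden convexity. arXiv:2401.00108.
\bibitem{finite} Finite-inner-loop analysis for bilevel optimization. arXiv:2612.06854, 2026.
\bibitem{franceschi} L. Franceschi, P. Frasconi, S. Salzo, R. Grazzi and M. Pontil. Bilevel programming for hyperparameter optimization and meta-learning. \emph{ICML}, 2018.
\bibitem{ghadimi} S. Ghadimi and M. Wang. Approximation methods for bilevel programming. arXiv:1802.02246, 2018.
\bibitem{grazzi} R. Grazzi, L. Franceschi, M. Pontil and S. Salzo. On the iteration complexity of hypergradient computation. \emph{ICML}, 2020.
\bibitem{gromov} M. Gromov. Asymptotic invariants of infinite groups. In \emph{Geometric Group Theory}, vol. 2, Cambridge University Press, 1993.
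\bibitem{han} A. Han, B. Mishra, P. Jawanpuria and A. Takeda. A framework for bilevel optimization on Riemannian manifolds. arXiv:2402.03883, 2024.
\bibitem{huang} F. Huang. On momentum-based gradient methods for bilevel optimization with nonconvex lower-level. arXiv:2303.03944, 2023.
\bibitem{jarre} F. Jarre. On Nesterov's smooth Chebyshev-Rosenbrock function. \emph{Optim. Methods Softw.}, 28, 2013.
\bibitem{karimi} H. Karimi, J. Nutini and M. Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak-{\L}ojasiewicz condition. \emph{ECML PKDD}, 2016.
\bibitem{lasry} J.-M. Lasry and P.-L. Lions. A remark on regularization in Hilbert spaces. \emph{Israel J. Math.}, 55, 1986.
\bibitem{levin} E. Levin, J. Kileel and N. Boumal. The effect of smooth parametrizations on nonconvex optimization landscapes. \emph{Math. Program.}, 2025.
\bibitem{lima} J. Li and S. Ma. Riemannian bilevel optimization. arXiv:2402.02019, 2024.
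\bibitem{mehmood} S. Mehmood, F. Knoll and P. Ochs. Understanding the curse of unrolling. arXiv:2602.19733, 2026.
\bibitem{metz} L. Metz, C. D. Freeman, S. Schoenholz and T. Kachman. Gradients are not all you need. arXiv:2111.05803, 2021.
\bibitem{scieur} D. Scieur, Q. Bertrand, G. Gidel and F. Pedregosa. The curse of unrolling: rate of differentiating through optimization. \emph{NeurIPS}, 2022.
\bibitem{sontag} E. D. Sontag. Smooth globally PLI functions are nonlinear least-squares, and so are their gradient-dominated cousins. arXiv:2608.08849, 2026.
\bibitem{xiao} Q. Xiao, S. Lu and T. Chen. A generalized alternating method for bilevel optimization under the Polyak-{\L}ojasiewicz condition. arXiv:2306.02422, 2023.
\bibitem{yue} P. Yue, C. Fang and Z. Lin. On the lower bound of minimizing Polyak-{\L}ojasiewicz functions. \emph{COLT}, 2023.
\end{thebibliography}}

\appendix
\section{Appendix}
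This appendix contains all proofs. The condition $1\le B\le c_0\kappa$ forces $\kappa\ge1/c_0$. By decreasing $c_0$, we may therefore assume that $\kappa$ and $\kappa/B$ exceed any absolute constant. In particular, fixed powers of $\kappa$ can be absorbed into $(\kappa/B)^{c\kappa}$ by decreasing $c$.

\subsection{Analysis of the Hard Function}

\begin{proof}[Proof of Lemma \ref{lem:curve}]
For frequencies $\lambda_1,\dots,\lambda_N\in[1,2]$, put $\gamma(t)=N^{-1/2}(\cos\lambda_kt,\sin\lambda_kt)_{k\le N}$. Then $\|\gamma\|=1$, $\|\gamma'\|\le2$ and $\|\gamma''\|\le4$, which gives the upper bound in \eqref{eq:curve}. Also
\[
\|\gamma(t+t')-\gamma(t')\|^2=2-2k(t),\qquad k(t)=\frac1N\sum_{i=1}^N\cos\lambda_it.
\]
For $|t|\le1$ we have $1-k(t)\ge1-\cos t\ge0.45t^2$. Now draw the frequencies independently and uniformly. For $t\ge1$,
\[
\E k(t)=\frac{2\cos(3t/2)\sin(t/2)}t\le2\sin\tfrac12<0.96.
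\]
Take a grid of spacing $1/200$ in $[1,2^n]$. By Hoeffding's inequality and a union bound, for some $N\le Cn$ there are frequencies with $k\le0.97$ on the grid. Since $k$ is $2$-Lipschitz, $k\le0.98$ on $[1,2^n]$. This proves \eqref{eq:curve}.

Let $\theta,\theta'$ be independent with law $\nu$, and put $I_j=\E\min\{1,4^j(\theta-\theta')^2\}$. Since $\delta_j=\frac12\E\|\gamma_j(\theta)-\gamma_j(\theta')\|^2$, we have $I_j/50\le\delta_j\le2I_j$. Part (i) follows from $I_1\le4\theta_*^2$ and $I_j\le4I_{j-1}$.

For (ii), let $Q$ be the quantile function of $\nu$, and let $J=[\frac18,\frac78]$. Let $\theta_0$ and $\gamma_j^J$ be the averages over $J$ of $Q$ and $\gamma_j\circ Q$. The function $\gamma_j\circ Q-\bar\gamma_j$ has integral zero on $[0,1]$. By Cauchy-Schwarz,
\[
\tfrac34\|\gamma_j^J-\bar\gamma_j\|=\Big\|\int_{[0,1]\setminus J}(\gamma_j\circ Q-\bar\gamma_j)\Big\|\le\tfrac12\sqrt{\delta_j}.
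\]
Put $w=Q(\frac78)-Q(\frac18)$. Then $|\theta-\theta'|\ge w$ with probability at least $1/32$, so $\delta_j\ge\min\{1,4^jw^2\}/1600$. In the Taylor expansion of $\gamma_j\circ Q$ around $\theta_0$, the linear term has average zero over $J$. Hence $\|\gamma_j(\theta_0)-\gamma_j^J\|\le2\cdot4^jw^2$. This distance is also at most $2$, so it is at most $3200\,\delta_j$. The triangle inequality gives (ii).
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:E}]
\emph{Step 1: values.} Checking the four intervals in the definition of $\Omega$ gives $\Omega(z)+1-\phi(z)\ge\frac14(z-1)^2$. Since $\psi\le1$, we get $P\ge\frac14\|\rho-a\|^2$. Clearly $P(\sigma,a)=0$.

\emph{Step 2: smoothness.} Put $\Theta(z',z)=\Omega(z)-\frac12z^2+1-\psi(z')\phi(z)$. For $\sigma>0$,
\[
P=\tfrac12\|\rho\|^2+\sum_ja_j^2\,\Theta(q\rho_{j-1}/a_j,\rho_j/a_j),
\]
where the first argument of $\Theta$ is replaced by $1$ for $j=1$. The function $\Theta$ is bounded and has a Lipschitz gradient. In each argument, it is constant on $(-\infty,-2]$ and on $[2,\infty)$.

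Each first partial derivative of $(t,u,w)\mapsto t^2\Theta(u/t,w/t)$ therefore has the form $t\,\Xi(u/t,w/t)$. Here $\Xi$ is bounded and Lipschitz, and is constant on the same rays. Such an expression is $C$-Lipschitz on $t>0$, and its absolute value is at most $Ct$. The linear map $(\sigma,\rho)\mapsto(a_j,q\rho_{j-1},\rho_j)_j$, with the middle entry omitted for $j=1$, has norm at most $\sqrt2$. Hence $P$ is $C$-smooth on $\R\times\R^n$, and for $\sigma\ge0$,
\begin{equation}\label{eq:P1}
|\partial_\sigma P|\le C\sigma,\qquad\|\nabla_\rho P-\rho\|\le C\sigma,\qquad|\partial_\sigma P|\le C\sqrt P.
\end{equation}
The last bound uses $P\ge0$. The functions $\sigma(s)$ and $\sigma'(s)$ are bounded and Lipschitz with absolute constants. With the first bound in \eqref{eq:P1}, this shows that $E$ is $C$-smooth.

\emph{Step 3: the gradient in $\rho$.} For $\sigma=0$ we have $\nabla_\rho P=\rho$, so \eqref{eq:local} and the first bound in \eqref{eq:P2} below hold. For $\sigma>0$,
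\[
\partial_{\rho_j}P=a_j\big[\Omega'(z_j)-\psi(z_{j-1})\phi'(z_j)-q^2\psi'(z_j)\phi(z_{j+1})\big],
\]
without the last term when $j=n$. The bounds $|\Omega'(z)|\le|z|$, $\psi(z)\le2|z|$ and $\psi'(z)\le4|z|$ give \eqref{eq:local}.

The three terms never cancel. All are nonpositive if $z_j\le1$, and the last two vanish if $z_j\ge1$. Write $G=\|\nabla_\rho P\|$. Since $\Omega\le\frac12(\Omega')^2$, we get $\sum_ja_j^2\Omega(z_j)\le G^2/2$.

Let $J$ be the first index with $z_J<\frac12$, or $J=n+1$ if there is none. For $j<J$ we have $\psi(z_{j-1})\ge\frac12$, and therefore
\[
|\partial_{\rho_j}P|\ge\tfrac12a_j(1-z_j)_+,\qquad 1-\psi(z_{j-1})\phi(z_j)\le2(1-z_{j-1})_+^2+\tfrac12(1-z_j)_+^2.
\]
As $a_j$ is decreasing, the terms $a_j^2[1-\psi(z_{j-1})\phi(z_j)]$ with $j<J$ sum to at most $10G^2$.

If $J\le n$, then $|\partial_{\rho_J}P|\ge a_J/4$. This follows from the second term of the derivative if $z_J\ge-\frac12$, and from the first otherwise. The terms $a_j^2[1-\psi(z_{j-1})\phi(z_j)]$ with $j\ge J$ then sum to at most $a_J^2/\alpha\le16G^2/\alpha$. We conclude that
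\begin{equation}\label{eq:P2}
P\le27G^2/\alpha,\qquad\mbox{and either }P\le11G^2\mbox{ or }G\ge a_n/4=\sigma\sqrt\alpha\,\omega/4.
\end{equation}

\emph{Step 4: the derivative in $\sigma$.} For $\sigma>0$ there is a number $\tau$ with
\begin{equation}\label{eq:P3}
0\le\tau\le2P/\sigma,\qquad|\partial_\sigma P-\tau|\le CG.
\end{equation}
To see this, let $C'$ be the constant in \eqref{eq:P1}. If $\|\rho\|\le(C'+1)\sigma$, take $\tau=2P/\sigma$ and use Euler's identity $\sigma\partial_\sigma P+\langle\rho,\nabla_\rho P\rangle=2P$. Otherwise $G\ge\sigma$ by \eqref{eq:P1}, and we take $\tau=0$.

\emph{Step 5: the PL inequality.} Put $R=\|\nabla E\|\ge G$. By \eqref{eq:P2}, it suffices to prove $\alpha|s|\le CR$. Recall that $\partial_sE=\alpha s+\sigma'(s)\partial_\sigma P$. There are three cases.
\begin{itemize}
\item If $s\le1$, then $\partial_sE=\alpha s$.
\item If $s>1$ and $s\notin(2,3)$, then $\zeta'\ge0$, so $\sigma'\ge-\sigma/s$. By \eqref{eq:P3} and \eqref{eq:P2},
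\[
\alpha s\le CR+2P/s\le CR+54R^2/(\alpha s).
\]
Solving this quadratic inequality gives $\alpha s\le CR$.
\item If $2<s<3$, then $\sigma\ge b/3$. If $P\le11G^2$, then $|\partial_\sigma P|\le CR$ by \eqref{eq:P1}, so $\alpha s\le CR$. Otherwise \eqref{eq:P2} gives $R\ge b\sqrt\alpha\,\omega/12=\alpha/12\ge\alpha s/36$. \qedhere
\end{itemize}
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:U}]
Write $\xi=\E_\nu\nabla U_\theta(y)$, where $\nu$ is supported on minimizers of $\theta\mapsto D_\theta(\rho,v)$. Let $D$ be the minimum value, let $\epsilon=\|\xi\|$, and use the notation of Lemma \ref{lem:curve}. Put $u_j=v_j-\rho_j\bar\gamma_j$. Differentiation gives
\[
\xi_{v_j}=u_j,\qquad\xi_{\rho_j}=\rho_j\delta_j-\langle u_j,\bar\gamma_j\rangle+\eta\,\partial_{\rho_j}E,\qquad\xi_s=\eta\,\partial_sE.
\]
So $\|u\|\le\epsilon$, and the vector with entries $r_j=\rho_j\delta_j+\eta\,\partial_{\rho_j}E$ satisfies $\|r\|\le2\epsilon$. Define
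\[
V=\Big(\sum_j\rho_j^2\delta_j\Big)^{1/2},\qquad Z=\Big(\sum_j\rho_j^2\delta_j^2\Big)^{1/2}.
\]
Averaging $D_\theta=D$ over $\nu$ gives $2D=\|u\|^2+V^2$.

We first compare with the phase $\theta_0$ of Lemma \ref{lem:curve}(ii). By the triangle inequality,
\[
V\le\sqrt{2D}\le\sqrt{2D_{\theta_0}}\le\epsilon+\tfrac23V+3200Z,
\]
and therefore
\begin{equation}\label{eq:V}
V\le3\epsilon+9600Z.
\end{equation}

We next bound $Z$. The indices with $\delta_j\le\delta_*$ contribute at most $\sqrt{\delta_*}V$ in Euclidean norm. By Lemma \ref{lem:curve}(i), every other index satisfies $j\ge2$ and $\delta_{j-1}\ge\delta_*/400$. For such an index, \eqref{eq:local} gives
\[
|\rho_j|\delta_j\le|r_j|+5\eta(|\rho_j|+|\rho_{j-1}|)\le|r_j|+\frac{5\eta}{\sqrt{\delta_*}}\Big(|\rho_j|\sqrt{\delta_j}+20|\rho_{j-1}|\sqrt{\delta_{j-1}}\Big).
\]
It follows that
\[
Z\le\sqrt{\delta_*}V+2\epsilon+\frac{105\eta}{\sqrt{\delta_*}}V=2\sqrt{\delta_*}V+2\epsilon.
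\]
Since $9600\cdot2\sqrt{\delta_*}=\frac12$, substitution into \eqref{eq:V} gives $V\le C\epsilon$, and then $Z\le C\epsilon$. Thus $D\le C\epsilon^2$. Also $\eta\|\nabla_\rho E\|\le\|r\|+Z\le C\epsilon$ and $\eta|\partial_sE|\le\epsilon$. As $\eta$ is an absolute constant, Lemma \ref{lem:E} gives $U=D+\eta E\le C\epsilon^2/\alpha$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:smooth}]
\emph{Step 1: a quadratic near the origin.} On the unit ball, $U_\theta$ is the quadratic form $D_\theta+\frac\eta2(\alpha s^2+\|\rho\|^2)$. Since $\|v\|^2\le4D_\theta+2\|\rho\|^2$, this form is at least $U^0(y)=\eta\alpha\|y\|^2/6$. Put
\[
\chi(y)=\psi(2\|y\|-1),\qquad\hat U_\theta=U^0+\chi\,(U_\theta-U^0),\qquad\hat U=\min_\theta\hat U_\theta.
\]
Each $\hat U_\theta$ is nonnegative and $L_0$-smooth, for an absolute constant $L_0\ge1$. It equals $U^0$ for $\|y\|\le\frac12$ and $U_\theta$ for $\|y\|\ge1$. Moreover $\hat U\le U$, and $\hat U$ vanishes only at $0$.

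On the unit ball, $\langle y,\nabla\hat U_\theta\rangle=2\hat U_\theta+\langle y,\nabla\chi\rangle(U_\theta-U^0)\ge2\hat U_\theta$. So for $0<\|y\|\le1$ and $\xi\in\partial\hat U(y)$,
\[
\|\xi\|^2\ge4\hat U^2/\|y\|^2\ge\tfrac23\eta\alpha\,\hat U.
\]
Together with Lemma \ref{lem:U}, this gives $\hat U(y)\le C\|\xi\|^2/\alpha$ for all $y$ and all $\xi\in\partial\hat U(y)$.

\emph{Step 2: sup-convolution.} Put $g_1(y)=\max_z\{\hat U(z)-L_0\|z-y\|^2\}$. The function $L_0\|z\|^2-\hat U(z)$ is $L_0$-strongly convex. Hence the maximizer $z(y)$ is unique, and $g_1+L_0\|y\|^2$ is convex with the $4L_0$-Lipschitz gradient $2L_0z(y)$. So $g_1$ is $2L_0$-smooth. By Danskin's theorem, the optimality condition for $z(y)$ is
\[
\nabla g_1(y)=2L_0(z(y)-y)\in\partial\hat U(z(y)).
\]
Therefore $g_1(y)\le\hat U(z(y))\le C\|\nabla g_1(y)\|^2/\alpha$.

Taking $z=y$ gives $g_1\ge\hat U$. Smoothness of $\hat U_\theta$ gives $g_1\le\hat U_\theta+\|\nabla\hat U_\theta\|^2/(2L_0)\le2\hat U_\theta$ for each $\theta$. Thus $\hat U\le g_1\le2\hat U$, and $g_1$ is $c\alpha$-PL with unique minimizer $0$.

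For $\|y\|<\frac14$, the maximizer of $U^0(z)-L_0\|z-y\|^2$ has norm below $\frac12$. It is then a stationary point of the concave function $\hat U(z)-L_0\|z-y\|^2$, so it equals $z(y)$. Hence $g_1$ is a multiple of $\|y\|^2$ on this ball.

\emph{Step 3: mollification.} Let $\epsilon<\frac18$. Convolve the uniform density on the ball of radius $\epsilon/2$ with a smooth radial density supported in that ball, and call the result $k$. Then $\int\|\nabla k\|\le2p/\epsilon$. Put $\tilde g=g_1*k-(g_1*k)(0)$.

This function is $C^\infty$ and $2L_0$-smooth, and its Hessian is $(4L_0p/\epsilon)$-Lipschitz. It equals $g_1$ for $\|y\|\le\frac18$. Everywhere, $|\tilde g-g_1|\le C\epsilon^2$ and $\|\nabla\tilde g-\nabla g_1\|\le C\epsilon$. For $\|y\|\ge\frac18$, Lemma \ref{lem:std} gives $g_1\ge c\alpha$ and $\|\nabla g_1\|\ge c\alpha$. Choose $\epsilon$ to be a small absolute multiple of $\alpha$. Then everywhere
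\[
\tfrac12g_1\le\tilde g\le\tfrac32g_1,\qquad\|\nabla\tilde g\|\ge\tfrac12\|\nabla g_1\|.
\]
All the stated properties follow.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:loop}]
\emph{Step 1: parameters.} Put $\alpha=C_1C_2/\kappa$ and $C_3=10^6/\eta$. Let $m$ be the largest integer with $(1-\alpha)^m\ge\sqrt{C_3B\alpha}$, and put $n=2m$. Then $\omega=(1-\alpha)^m$. For small $c_0$,
\begin{equation}\label{eq:par}
\sqrt{C_3B\alpha}\le\omega\le\tfrac12,\qquad c\kappa\log(\kappa/B)\le m\le C\kappa\log(\kappa/B).
\end{equation}
In particular $\omega\ge\sqrt\alpha$, as the construction requires, and $p\le Cn^2$. Put $g_0=\tilde g/C_1$ and $A=4\alpha/(C_1\omega)\le4\sqrt\alpha\le1$. Lemma \ref{lem:smooth} gives (i).

\emph{Step 2: the loop.} Write $y=(s,u)$ with $u=(\rho,v)$, and put
\[
\Gamma(\theta)=\big(\bar a,(\bar a_j\gamma_j(\theta))_j\big),\qquad S=3/\sqrt\omega.
\]
The loop $\mathcal C$ has two sides, $s\mapsto(s,\sigma(s)\Gamma(\theta))$ for $s\in[1,S]$ and $\theta\in\{0,\theta_*\}$. They meet at $s=1$, and we join their endpoints at $s=S$ by a segment. The loop lies in the span of $(1,0)$, $(0,\Gamma(0))$ and $(0,\Gamma(\theta_*))$. Its length and its distance from $0$ are at most $CS\le C\kappa^{1/4}$.

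On the whole loop $P=0$. On the sides $\min_\theta D_\theta=0$, and on the segment $D_0\le2\sigma(S)^2=2\alpha/(9\omega)$. Hence
\[
U\le\frac{9\eta\alpha}{2\omega}+\frac{2\alpha}{9\omega}\le\frac\alpha\omega\qquad\mbox{on }\mathcal C,
\]
and $g_0\le\frac34A$ there. The function $\sqrt{g_0}$ is $1$-Lipschitz and $A\ge1/\kappa$. So $g_0\le A$ within distance $\kappa^{-2}$ of $\mathcal C$, which proves (ii).

\emph{Step 3: the slice $s=2$.} Put $d=\sqrt\omega/50$, so that $d>1/\kappa$. Suppose that $y=(2,u)$ satisfies $g_0(y)\le BA$. Then $U(y)\le8B\alpha/\omega$. Since $\sigma(2)=1$, Lemma \ref{lem:E} gives $\|\rho-\bar a\|\le2\sqrt{U/\eta}$. For a minimizing phase $\theta$, \eqref{eq:par} now gives
\begin{equation}\label{eq:tube}
\|u-\Gamma(\theta)\|\le2\|\rho-\bar a\|+\sqrt{2U}\le6\sqrt{\frac{8B\alpha}{\eta\omega}}\le d.
\end{equation}
On the other hand, if $|\theta-\theta'|\ge2^{-m}$, then \eqref{eq:curve} gives
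\begin{equation}\label{eq:sep}
\|\Gamma(\theta)-\Gamma(\theta')\|^2\ge\frac1{25}\sum_{j=m+1}^{2m}\alpha q^{2j}=\frac{q^2\omega(1-\omega)}{25}\ge\frac\omega{100}=(5d)^2.
\end{equation}

\emph{Step 4: winding numbers.} Let $h$ be as in (iii). Where $s\ge2$ we have $\tilde g\ge U/2\ge\eta\alpha$. On the final loop $h(\cdot,1)$ we have $\tilde g\le4\alpha/(\omega\kappa)<\eta\alpha$. So the final loop lies in $\{s<2\}$.

For $\bar\theta\in(0,\theta_*)$, define the continuous map
\[
\Pi(s,u)=\Big(s-2,\ \mathrm{dist}\big(u,\Gamma([0,\bar\theta])\big)-\mathrm{dist}\big(u,\Gamma([\bar\theta,\theta_*])\big)\Big)\in\R^2.
\]
On $\mathcal C$, its first coordinate vanishes only at $(2,\Gamma(0))$ and $(2,\Gamma(\theta_*))$. It is positive on one of the two arcs between these points and negative on the other. The curve $\Gamma$ is injective by \eqref{eq:curve}, so the second coordinate has opposite signs at the two points. Thus $\Pi(\mathcal C)$ has winding number $\pm1$ about the origin. The image of the final loop lies in the open left half-plane and has winding number $0$. Consequently, $\Pi$ vanishes at some point $(2,u)$ in the image of $h$.

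At this point the two distances are equal, and by \eqref{eq:tube} both are at most $d$. So there are $\theta'\le\bar\theta\le\theta''$ such that $\Gamma(\theta')$ and $\Gamma(\theta'')$ are within $d$ of $u$. By \eqref{eq:sep}, $\theta''-\theta'<2^{-m}$, and hence $\theta'\in(\bar\theta-2^{-m},\bar\theta]$.

Apply this to every multiple $\bar\theta$ of $2^{1-m}$ in $(0,\theta_*)$. The resulting phases $\theta'$ differ pairwise by at least $2^{-m}$. By \eqref{eq:sep}, the resulting points are at least $5d-2d>2/\kappa$ apart. There are at least $\theta_*2^{m-1}-1$ of them, and no ball of radius $1/\kappa$ contains two. By \eqref{eq:par}, this proves (iii).
\end{proof}

\subsection{Analysis of Convex Reductions}
We use the following count three times. We call the curves $h(y,\cdot)$ the tracks of $h$.
\begin{lemma}\label{lem:count}
Let $h:\mathcal C\times[0,1]\to\R^p$ have tracks of length at most $\ell$. Suppose that $\mathcal C$ is a union of $M$ arcs, and that $h(\cdot,t)$ maps each arc to a set of diameter at most $1/(2\kappa)$ for every $t$. Then $M(1+\kappa\ell)$ balls of radius $1/\kappa$ suffice to cover the image of $h$. If every $h(\cdot,t)$ is $\Lambda$-Lipschitz, one can take $M\le1+2\kappa^2\Lambda$.
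\end{lemma}
\begin{proof}
Choose one track for each arc, cover it by at most $1+\kappa\ell$ balls of radius $1/(2\kappa)$, and double the radii. The last assertion holds because $\mathcal C$ has length at most $\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:red}]
(i) Let $\Lambda\ge1$ be the distortion, and put
\[
h(y,t)=\mathcal D\big((1-t)\mathcal E(y)+t\,\mathcal E(0)\big).
\]
Then $h(y,0)=y$ and $h(y,1)=0$. For $y\in\mathcal C$, quasiconvexity gives
\[
g_0(h(y,t))\le\max\{H(\mathcal E(y)),H(\mathcal E(0))\}\le BA.
\]
Each $h(\cdot,t)$ is $\Lambda$-Lipschitz, and each track has length at most $\Lambda\kappa$. Theorem \ref{th:loop} and Lemma \ref{lem:count} give $(\kappa/B)^{c_1\kappa}\le6\kappa^4\Lambda^2$, which proves (i).

(ii) Translate and rescale so that $y^*=0$, $g(0)=0$, $\mu=1$ and $L=\kappa$. Put $r=\sqrt{2g}$. By Lemma \ref{lem:std},
\[
\|y\|\le r(y)\le\sqrt\kappa\|y\|,\qquad r\le\|\nabla g\|\le\sqrt\kappa\,r.
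\]
In particular, $r$ is $\sqrt\kappa$-Lipschitz. Define the encoder
\[
\mathcal E(y)=\sqrt B\Big(\tfrac12y,\ \sqrt{r(y)^2-\tfrac14\|y\|^2}\Big).
\]
Then $\frac12\|\mathcal E(y)\|^2=Bg(y)$. For $y\ne0$, the square root has gradient of norm at most $(\sqrt\kappa+\frac14)\cdot2/\sqrt3$. Hence $\mathrm{Lip}(\mathcal E)\le2\sqrt{B\kappa}$.

Consider the vector field $\mathcal V=-2g\nabla g/\|\nabla g\|^2$, with $\mathcal V(0)=0$. It satisfies $\|\mathcal V\|\le r$. The derivative of $\xi\mapsto\xi/\|\xi\|^2$ has norm $\|\xi\|^{-2}$, so $\mathcal V$ is $(\kappa+2)$-Lipschitz. For $\tau\ge0$, its flow $\Phi_\tau$ is $e^{(\kappa+2)\tau}$-Lipschitz and satisfies $r\circ\Phi_\tau=e^{-\tau}r$.

For $z=(w,t)\ne0$ in $\R^p\times\R$, define
\[
y(z)=2w/\sqrt B,\qquad\tau(z)=\log\max\{1,r(y(z))/\|z\|\},\qquad\mathcal D(z)=\Phi_{\tau(z)}(y(z)),
\]
and put $\mathcal D(0)=0$. Then $r(\mathcal D(z))\le\|z\|$, that is, $g(\mathcal D(z))\le\frac12\|z\|^2$. This also shows that $\mathcal D$ is continuous at $0$. For $z=\mathcal E(y)\ne0$ we have $y(z)=y$ and $\tau(z)=0$, so $\mathcal D\circ\mathcal E$ is the identity.

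Put $R=2\sqrt{\kappa/B}$. The map $r\circ y$ is $R$-Lipschitz and vanishes at $0$. Thus $\tau\le\log R$, and the local Lipschitz constant of $\tau$ at $z$ is at most $2R/\|z\|$. Since $\|\mathcal V(\mathcal D(z))\|\le\|z\|$, we obtain
\[
\mathrm{Lip}(\mathcal D)\le\frac2{\sqrt B}R^{\kappa+2}+2R.
\]
The distortion is therefore at most $4\sqrt\kappa R^{\kappa+2}+8\kappa\le12\kappa(4\kappa/B)^{\kappa/2+1}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:metric}]
Let $\Phi_t$ be the negative gradient flow of $H$ in the given metric, which is complete. The flow exists for all $t\ge0$, since $H\ge g_0$ has compact sublevel sets. Every variation field $J$ of the flow satisfies $\frac{d}{dt}\|J\|_y^2=-2\,\mathrm{Hess}\,H(J,J)\le0$. So $\Phi_t$ does not increase Riemannian distances, and it is $\Lambda$-Lipschitz in the Euclidean norm.

The point $0$ is fixed by the flow, so trajectories from $\mathcal C$ stay within Riemannian distance $\Lambda\kappa$ of it. Convexity along a minimizing geodesic to $0$ gives $H\le\Lambda\kappa\|\mathrm{grad}\,H\|_y$ on these trajectories. Hence $\frac d{dt}H\le-H^2/(\Lambda\kappa)^2$, and $H(\Phi_t(y))\le\Lambda^2\kappa^2/t$.

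Put $T=\Lambda^2\kappa^3/A$ and $h(y,t)=\Phi_{tT}(y)$. This map stays in $\{g_0\le BA\}$ and ends in $\{g_0\le A/\kappa\}$. By Cauchy-Schwarz, its tracks have length at most $\sqrt{TBA}\le\Lambda\kappa^2$. Theorem \ref{th:loop} and Lemma \ref{lem:count} give $(\kappa/B)^{c_1\kappa}\le6\kappa^5\Lambda^2$.
\end{proof}

\subsection{Analysis of Unrolled Solvers}
\begin{proof}[Proof of Theorem \ref{th:solver}]
(i) Let $\mathcal C'=W^{-1}(\mathcal C)\subset\R^3$, and let $\|x'\|\le\kappa^{-2}$. For $x\in\mathcal C'$ we have $x+x'\in\mathcal X$ and $\Delta(x+x',0)=g_0(W(x+x'))\le A$. Define closed curves, parametrized by $x\in\mathcal C'$, by
\[
u_{-1}(x)=Wx,\qquad u_k(x)=W(x+x')+y_k(x+x')\quad(0\le k\le K),
\]
and let $\ell_k(x')$ be their lengths. Linear interpolation between consecutive curves gives a map $h$ that satisfies the hypotheses of Theorem \ref{th:loop}(iii).

Consider the strip between $u_{k-1}$ and $u_k$. Cut the loop into at most $1+2\kappa(\ell_{k-1}+\ell_k)$ arcs, on each of which both curves have length at most $1/(2\kappa)$. The tracks of the strip are segments in $\{g_0\le BA\}$. By Lemma \ref{lem:std}, this set has diameter at most $2\sqrt{2\kappa BA}\le3\kappa$. Apply Lemma \ref{lem:count} to each strip, and use $\ell_{-1},\ell_0\le\kappa$. This gives
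\begin{equation}\label{eq:len}
(\kappa/B)^{c_1\kappa}\le C\kappa^3\sum_{k=1}^K\big(\kappa+\ell_k(x')\big).
\end{equation}

By the theorems of Rademacher and Fubini, for almost every $x'$,
\[
\ell_k(x')\le\kappa+\int_{\mathcal C'}\|\nabla y_k(x+x')\|\,d\mathrm{length}(x).
\]
Average over $x'$ uniform in the ball of radius $\kappa^{-2}$. The volume of $\mathcal X$ is $\kappa^9$ times the volume of this ball. So the average of $\ell_k$ is at most $\kappa+\kappa^{10}\E\|\nabla y_k\|$. By \eqref{eq:len}, the unrolling cost is at least $c\kappa^{-13}(\kappa/B)^{c_1\kappa}$.

Finally, $\|\nabla y_k\|\le\sum_{i=1}^p\|\nabla\langle e_i,y_k\rangle\|$. For some coordinate $i$, the sum in the statement is therefore at least $1/p$ times the unrolling cost. Absorbing $p$ and $\kappa^{13}$ proves (i).

(ii) Run $K_1=\lceil\kappa\log(\kappa/B)\rceil$ steps of $y_{k+1}=y_k-\frac1L\nabla_yg(x,y_k)$. The gap on each segment is at most its value at the start of the segment. By the PL condition,
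\[
\Delta(x,y_{K_1})\le(1-1/\kappa)^{K_1}\Delta(x,y_0)\le(B/\kappa)\Delta(x,y_0).
\]
If $B=1$, this is already a solver. Otherwise append the iterate $y_{K_1+1}=y^*(x)$. By Lemma \ref{lem:std}, the gap on the last segment is at most
\[
\tfrac L2\|y_{K_1}-y^*(x)\|^2\le\kappa\Delta(x,y_{K_1})\le B\Delta(x,y_0).
\]

Assumption \ref{as:2} gives $\mathrm{Lip}(y_{k+1})\le2\,\mathrm{Lip}(y_k)+1$, so $\mathrm{Lip}(y_k)\le2^k$ for $k\le K_1$. Lemma \ref{lem:std} gives
\[
\mu\|y^*(x)-y^*(\tilde x)\|\le\|\nabla_yg(\tilde x,y^*(x))\|\le L\|x-\tilde x\|,
\]
so $y^*$ is $\kappa$-Lipschitz. The unrolling cost is at most $2^{K_1+2}+1+\kappa\le8(\kappa/B)^\kappa+2\kappa$.
\end{proof}

\end{document}
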